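# Optimal Rates for Bregman Projection Methods for Strongly Pseudomonotone Equilibrium Problems with Lipschitz Subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strongly pseudomonotone equilibrium problems with a Lipschitz continuous subgradient on a closed convex subset $C$ of a reflexive Banach space. For a strongly convex, uniformly Fréchet differentiable Bregman function $f$, Oyewole, Jolaoso and Aremu gave a strong convergence theorem without a rate. Under the same hypotheses, we construct a self-adaptive method whose error in norm after $n$ Bregman projections is $o(n^{-2})$. It reaches accuracy $\varepsilon$ with $O(\log(1/\varepsilon))$ subgradient evaluations. The method also uses an equivalent inner product on a subspace containing $C-C$, and we prove that one exists. If $\nabla f$ is locally $\nu$-Hölder, $0<\nu<1$, the error is $O(n^{-2/(1-\nu)})$, whereas the earlier method can be as slow as $n^{-1/(1-\nu)}$. Already in Hilbert space, no deterministic method that accesses $C$ only through Bregman projections can improve our rates in $n$.

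*2020 Mathematics Subject Classification:* 47J25, 65K15, 90C33, 90C60.

*Key words and phrases:* equilibrium problem, strongly pseudomonotone, Bregman projection, rate of convergence, lower bound, Banach space.

## 1. Introduction

Let $E$ be a reflexive real Banach space with dual $E^*$, and let $C\subset E$ be nonempty, closed and convex. For a bifunction $g:C\times C\to\mathbb R$ vanishing on the diagonal, the Equilibrium Problem (EP) [2] asks for

$$x^*\in C\quad\text{such that}\quad g(x^*,y)\ge0\quad\forall y\in C.\tag{1.1}$$

Its solution set is written $EP(g,C)$. The choice $g(x,y)=\langle F(x),y-x\rangle$ gives the Variational Inequality Problem (VIP) for an operator $F:C\to E^*$.

Bregman methods handle the constraint through the projection $\Pi_C$ associated with a convex function $f$. This function is usually chosen to make $\Pi_C$ tractable, and the number of projections onto $C$ is a basic measure of cost. Oyewole, Jolaoso and Aremu [10] proposed the following variant of Popov's method [11], in which $h(x)\in\partial g(x,\cdot)(x)$ and $\rho$ is the strong convexity constant of $f$.

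**Algorithm 1.1.** ([10, Algorithm 3.2])

**Initialization:** Take $x_0,x_1,y_0,y_1\in C$, $\alpha_1>0$, $0<\mu<\rho(\sqrt2-1)$ and $0<\theta<1$.

**Iterative step:** With a quotient by zero read as $+\infty$, compute

$$\begin{aligned}
\nabla f(w_n)&=(1-\theta)\nabla f(x_n)+\theta\nabla f(x_{n-1}),\\
C_n&=\{y\in E:\langle\nabla f(w_n)-\alpha_nh(y_{n-1})-\nabla f(y_n),y-y_n\rangle\le0\},\\
x_{n+1}&=\Pi_{C_n}\nabla f^*(\nabla f(w_n)-\alpha_nh(y_n)),\\
\alpha_{n+1}&=\min\{\alpha_n,\ \mu\|y_n-y_{n-1}\|/\|h(y_n)-h(y_{n-1})\|\},\\
y_{n+1}&=\Pi_C\nabla f^*(\nabla f(x_{n+1})-\alpha_{n+1}h(y_n)).
\end{aligned}$$

Their main result [10, Theorem 3.6] states that the iterates converge strongly if $g$ is strongly pseudomonotone and $f$ is uniformly Fréchet differentiable. Lipschitz continuity of $h$ is a standing assumption there, used to keep the step sizes away from zero. No rate is given.

The known rates depend on which projections are available. With metric projections in a Hilbert space, linear convergence is known [5]. For strongly monotone problems in other norms, Stonyakin et al. [12] obtain it by translating and rescaling the Bregman function, which requires a different projection at each restart.

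For one fixed $f$, the closest results we know are the following.

- Suppose that $f$ is 1-strongly convex with $\Theta$-Lipschitz gradient and that the problem has condition number $\kappa$. Then the method of Kotsalis, Lan and Li [6] needs $O(\kappa\Theta\log(1/\varepsilon))$ projections.
- Azizian et al. [1] analyse mirror descent, mirror-prox and Popov's method locally in finite dimensions. When $D_f(x^*,y)=O(\|y-x^*\|^{1+\nu})$ with $\nu<1$, their general bound is $D_f(x^*,x_n)=O(n^{-(1+\nu)/(1-\nu)})$. It gives $O(n^{-(1+\nu)/(2-2\nu)})$ in norm.

In this paper we determine the best rate obtainable with a fixed Bregman projection. Under the hypotheses of [10], our method has the following errors after $n$ projections (Theorem 3.6).

| Regularity of $f$ | Error in norm |
|---|---|
| as in [10] | $o(n^{-2})$ |
| $\nabla f$ locally $\nu$-Hölder, $0<\nu<1$ | $O(n^{-2/(1-\nu)})$ |
| $\nabla f$ Lipschitz | linear decay |

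In a Hilbert space, and unless the initial step is too small, the last line costs $O(\kappa\sqrt\Theta\log(1/\varepsilon))$ projections as $\varepsilon\to0$. In every case $O(\log(1/\varepsilon))$ evaluations of $h$ suffice. The method does not need to know the constants of $g$ and $h$ or the smoothness of $f$. It does need an equivalent inner product on a closed subspace containing $C-C$. This is at hand in Hilbert spaces and in finite dimensions, and Lemma 2.1 shows that it always exists.

Theorem 3.8 shows that all three rates are optimal among deterministic methods that access $C$ only through $\Pi_C$. Example 5.1 shows that Algorithm 1.1 does not attain the first two.

The construction draws on several earlier ideas. Making many steps on the constraint per evaluation is the sliding principle of Lan and Zhou [7]. Our inner loop adapts Wang and Abernethy's description of acceleration as a game with an optimistic player [14]. The outer loop combines Popov's reuse of evaluations with Tseng's correction [13], and restarting on a computable residual follows Nesterov [9]. The lower bound uses the resisting oracle technique [8], with a chain in the spirit of Woodworth and Srebro's bounds for proximal oracles [15].

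Section 2 contains the assumptions and auxiliary results. Section 3 presents the algorithm, its rates and the lower bounds. Section 4 treats variational inequalities, including the Kullback–Leibler distance. Section 5 gives the comparison example, and Section 6 concludes.

## 2. Preliminaries

Except in Theorem 4.2, $f:E\to\mathbb R$ is strongly convex, Gâteaux differentiable and bounded on bounded sets. Its Bregman distance $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$ satisfies

$$D_f(x,y)+D_f(y,z)-D_f(x,z)=\langle\nabla f(z)-\nabla f(y),x-y\rangle.\tag{2.1}$$

By one *projection* we mean one evaluation of

$$P(s):=\Pi_C\nabla f^*(s)=\operatorname*{argmin}_{z\in C}\{f(z)-\langle s,z\rangle\},\qquad s\in E^*.$$

If $z^+=P(\nabla f(z)-p)$, the optimality condition and (2.1) give

$$\langle p,z^+-u\rangle\le D_f(u,z)-D_f(u,z^+)-D_f(z^+,z)\quad\forall u\in C.\tag{2.2}$$

We impose the following conditions, all of which are assumed in [10].

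- **(A1)** $g(x,x)=0$, and $g(x,\cdot)$ is convex and lower semicontinuous for every $x\in C$.
- **(A2)** There is $\gamma_0>0$ such that $g(x,y)\ge0$ implies $g(y,x)\le-\gamma_0\|x-y\|^2$.
- **(A3)** $EP(g,C)\ne\emptyset$.
- **(A4)** The selection $h(x)\in\partial g(x,\cdot)(x)$ is $L_0$-Lipschitz on $C$. We may take $L_0\ge\gamma_0$.

By (A2), the solution $x^*$ is unique. Since $g(x,y)\ge\langle h(x),y-x\rangle$, condition (A2) also yields, for $x,y\in C$,

$$\langle h(x),y-x\rangle\ge0\ \Longrightarrow\ \langle h(y),y-x\rangle\ge\gamma_0\|y-x\|^2,\tag{2.3}$$

as well as $\langle h(y),y-x^*\rangle\ge\gamma_0\|y-x^*\|^2$.

Borchard and Wachsmuth [3] proved that a Banach space carrying a Lipschitz strongly monotone operator is isomorphic to a Hilbert space. We need a version for strongly pseudomonotone operators on convex sets.

**Lemma 2.1.** *Under* (A1), (A2) *and* (A4), *the closed linear span of $C-C$ has a Hilbert norm $|\cdot|$ with $\|v\|^2\le|v|^2\le10(L_0/\gamma_0)\|v\|^2$.*

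*Proof.* We may assume that $C$ is not a singleton. Let $S\subset C$ be finite with at least two points, and put $V=\operatorname{span}(S-S)$. By Rademacher's theorem, $x\mapsto h(x)|_V$ is differentiable at some relative interior point $\bar x$ of $\operatorname{conv}S$. Its derivative $A:V\to V^*$ has norm at most $L_0$.

Let $v\in V$ satisfy $\langle h(\bar x),v\rangle=0$. Applying (2.3) to $\bar x$ and $\bar x+tv$, dividing by $t^2$ and letting $t\to0$, we get $\langle Av,v\rangle\ge\gamma_0\|v\|^2$.

Choose $\phi\in V^*$ of norm one such that $h(\bar x)$ vanishes on $\ker\phi$, and choose $e\in V$ with $\|e\|=\phi(e)=1$. Put $v'=v-\phi(v)e$ and

$$q_S(v)=\frac2{\gamma_0}\langle Av',v'\rangle+2\phi(v)^2.$$

Since $v'\in\ker\phi$ and $\|v'\|\le2\|v\|$,

$$\|v\|^2\le2\|v'\|^2+2\phi(v)^2\le q_S(v)\le(8L_0/\gamma_0+2)\|v\|^2.$$

Order the sets $S$ by inclusion, and take the pointwise limit of $q_S$ along an ultrafilter containing all tails. The limit is a quadratic form on $\operatorname{span}(C-C)$ with the same bounds. It extends to the closure by continuity. ∎

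From now on, fix a closed subspace $H\supset C-C$ and an inner product $(\cdot|\cdot)$ on $H$ whose norm $|\cdot|$ is equivalent to $\|\cdot\|$. **If $E$ is a Hilbert space, we take $H=E$ with its own inner product.**

For $p\in E^*$, let $p^\sharp\in H$ represent $p|_H$, and write $|p|=|p^\sharp|$. For $d\in H$, let $Jd\in E^*$ be any extension of $(d|\cdot)$. The choice is immaterial, because $P(s)$ depends only on $s|_H$.

Multiplying $f$ by a positive constant does not change $\Pi_C$, so we normalize $f$ to satisfy

$$D_f(x,y)\ge\tfrac12|x-y|^2\quad\text{whenever }x-y\in H.\tag{2.4}$$

By equivalence of the norms, there are constants $L\ge\gamma>0$ such that

$$|h(x)-h(y)|\le L|x-y|,\qquad\langle h(y),y-x^*\rangle\ge\gamma|y-x^*|^2\qquad\forall x,y\in C.\tag{2.5}$$

We put $\kappa=L/\gamma$. The smoothness of $f$ enters only through

$$\delta(t)=\sup\{D_f(x^*+v,x^*):v\in H,\ |v|\le t\}.$$

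This function is finite and convex with $\delta(0)=0$, so $\delta(t)/t$ is nondecreasing. If $f$ is Fréchet differentiable at $x^*$, then $\delta(t)=o(t)$ as $t\to0$. If $\nabla f$ is $\nu$-Hölder near $x^*$, then $\delta(t)=O(t^{1+\nu})$.

**Lemma 2.2.** *Let $z\in C$ and $t,R>0$.*

*(i) $t|\nabla f(z)-\nabla f(x^*)|\le D_f(x^*,z)+\delta(t)$.*

*(ii) If $|z-x^*|\le R$, then $D_f(x^*,z)\le\delta(2R)$.*

*Proof.* For $v\in H$, identity (2.1) gives

$$0\le D_f(x^*+v,z)=D_f(x^*+v,x^*)+D_f(x^*,z)-\langle\nabla f(z)-\nabla f(x^*),v\rangle.$$

Taking the supremum over $|v|\le t$ proves (i).

For (ii), put $p=|\nabla f(z)-\nabla f(x^*)|$. Then $D_f(x^*,z)\le D_f(x^*,z)+D_f(z,x^*)\le Rp$. Part (i) with $t=2R$ now gives $2Rp\le Rp+\delta(2R)$, so $Rp\le\delta(2R)$. ∎

## 3. Main Result

The algorithm is built from cycles. In a cycle, each value of $h$ is reused for $T$ projections.

**Procedure 3.1.** Cycle with centre $c\in C$, step $\alpha>0$ and integer lengths $N,T\ge1$.

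**Initialization:** Set $w_1=y_0=z_{1,0}=c$.

**Iterative step:** For $i=1,\dots,N$, perform Steps 1 and 2.

**Step 1.** For $t=1,\dots,T$, compute

$$\begin{aligned}
d_{i,t}&=\frac1{2(T+t)}\Big(z_{i,t-1}-w_i+\sum_{s=1}^{t-1}(z_{i,s}-w_i)\Big),\\
z_{i,t}&=P\big(\nabla f(z_{i,t-1})-2T(\alpha h(y_{i-1})+Jd_{i,t})\big).
\end{aligned}$$

**Step 2.** Set $z_{i+1,0}=z_{i,T}$ and

$$y_i=\frac1T\sum_{t=1}^Tz_{i,t},\qquad\bar d_i=\frac1T\sum_{t=1}^Td_{i,t},\qquad w_{i+1}=w_i+\bar d_i-\alpha(h(y_i)-h(y_{i-1}))^\sharp.$$

**Output:** $\hat c=\frac1N\sum_{i=1}^Ny_i$, $\ \hat w=w_{N+1}$, $\ \hat z=z_{N,T}$.

The points $z_{i,t}$, $y_i$ and $\hat c$ lie in $C$, and $w_i\in c+H$. A cycle uses $NT$ projections and at most $N+1$ evaluations of $h$. We call it *regular* if

$$\alpha|h(y_i)-h(y_{i-1})|\le\tfrac1{22}|y_i-y_{i-1}|,\qquad i=1,\dots,N.\tag{3.1}$$

**Algorithm 3.2.** Self-adaptive accelerated Bregman–Popov method for EP.

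**Initialization:** Choose $c_0\in C$ and $\alpha_1>0$. Set $c=c_0$, $\alpha=\alpha_1$, $r=|h(c_0)|$ and $N=T=1$. If $r=0$, stop: $c_0$ solves (1.1).

**Iterative step:** Run Procedure 3.1 and compute

$$G=\frac{|\nabla f(\hat z)-\nabla f(c)|}{2T^2},\qquad W=|\hat w-c|.$$

Apply the first of the following rules that fits, and then repeat the iterative step.

- **(a)** If the cycle is not regular, halve $\alpha$.
- **(b)** If $G>\alpha Nr/8$, double $T$.
- **(c)** If $W>\alpha Nr/8$, double $N$ and replace $T$ by $\lceil T/2\rceil$.
- **(d)** Otherwise, replace $c$ by $\hat c$ and halve $r$.

We assume below that $|h(c_0)|>0$. The algorithm is at *level $k$* when rule (d) has been applied $k$ times, and its centre is then denoted by $c_k$. We write $x_n$ for the current centre after $n$ projections in total, counting those in rejected cycles. For the analysis only, put

$$\alpha_*=\min\Big\{\alpha_1,\frac1{44L}\Big\},\qquad K=\frac1{\alpha_*\gamma},\qquad R_k=\frac{|h(c_0)|}{2^k\gamma},\qquad\Lambda_k=\sup_{R_k\le t\le8KR_0}\frac{\delta(t)}{t^2}.$$

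**Remark 3.3.** A cycle with $\alpha\le1/(22L)$ is regular, so $\alpha\ge\alpha_*$ throughout. We have $K\ge44\kappa$, with equality if $\alpha_1\ge1/(44L)$. The sequence $\{\Lambda_k\}$ is nondecreasing, and $\Lambda_k\ge\frac12$ by (2.4).

The factor $T^{-2}$ in the next lemma is the source of the acceleration.

**Lemma 3.4.** *For every regular cycle and every $u\in C$,*

$$\alpha\sum_{i=1}^N\langle h(y_i),y_i-u\rangle\le\tfrac12|u-c|^2-\tfrac12|u-\hat w|^2+\frac{D_f(u,c)-D_f(u,\hat z)}{2T^2}.\tag{3.2}$$

*Proof.* Fix $i$ and write $z_t=z_{i,t}$, $d_t=d_{i,t}$ and $\Delta_t=z_t-z_{t-1}$. Put

$$S_t=\sum_{s=1}^t(z_s-w_i),\qquad\Psi_t=\frac{|S_t|^2}{4(T+t)}.$$

The definition of $d_t$ says that $S_t=2(T+t)d_t+\Delta_t$. Hence

$$\Psi_t=(d_t|S_t)-(T+t)|d_t|^2+\frac{|\Delta_t|^2}{4(T+t)}.$$

Young's inequality gives $\Psi_{t-1}\ge(d_t|S_{t-1})-(T+t-1)|d_t|^2$. Subtracting, we obtain

$$\Psi_t-\Psi_{t-1}+|d_t|^2\le(d_t|z_t-w_i)+\frac{|\Delta_t|^2}{4T}.\tag{3.3}$$

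On the other hand, (2.2) and (2.4) give

$$\alpha\langle h(y_{i-1}),z_t-u\rangle+(d_t|z_t-u)\le\frac{D_f(u,z_{t-1})-D_f(u,z_t)}{2T}-\frac{|\Delta_t|^2}{4T}.\tag{3.4}$$

Add (3.3) and (3.4) and average over $t$. We have $\Psi_0=0$ and $\Psi_T=T|y_i-w_i|^2/8$. By convexity of $|\cdot|^2$, it follows that

$$\alpha\langle h(y_{i-1}),y_i-u\rangle+(\bar d_i|w_i-u)+\tfrac18|y_i-w_i|^2+|\bar d_i|^2\le\mathcal D_i,\tag{3.5}$$

where $\mathcal D_i=(D_f(u,z_{i,0})-D_f(u,z_{i,T}))/(2T^2)$.

Now put

$$q_i=\alpha(h(y_i)-h(y_{i-1}))^\sharp,\qquad a_i=y_i-w_i,\qquad b_i=w_{i+1}-w_i=\bar d_i-q_i.$$

Adding $(q_i|y_i-u)$ to both sides of (3.5) yields

$$\alpha\langle h(y_i),y_i-u\rangle\le-(b_i|w_i-u)+(q_i|a_i)-\tfrac18|a_i|^2-|b_i+q_i|^2+\mathcal D_i.$$

We use the identity

$$-(b_i|w_i-u)=\tfrac12|w_i-u|^2-\tfrac12|w_{i+1}-u|^2+\tfrac12|b_i|^2$$

and the inequalities

$$(q_i|a_i)\le\tfrac1{16}|a_i|^2+4|q_i|^2,\qquad|b_i+q_i|^2\ge\tfrac34|b_i|^2-3|q_i|^2.$$

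They give

$$\alpha\langle h(y_i),y_i-u\rangle\le\tfrac12|w_i-u|^2-\tfrac12|w_{i+1}-u|^2+\mathcal D_i+7|q_i|^2-\tfrac1{16}|a_i|^2-\tfrac14|b_i|^2.\tag{3.6}$$

With $a_0=b_0=0$, we have $y_i-y_{i-1}=a_i-a_{i-1}+b_{i-1}$. By (3.1) and the Cauchy–Schwarz inequality,

$$7|q_i|^2\le\frac{7\cdot68}{22^2}\Big(\frac{|a_i|^2}{32}+\frac{|a_{i-1}|^2}{32}+\frac{|b_{i-1}|^2}4\Big).$$

Since $7\cdot68<22^2$, the last three terms of (3.6) have a nonpositive sum over $i$. The remaining terms telescope to (3.2). ∎

**Lemma 3.5.** *Assume* (A1)–(A4). *Algorithm 3.2 reaches every level. At level $k$,*

$$|c_k-x^*|\le R_k,\qquad N\le64K,\qquad NT\le B_k:=512K\sqrt{\Lambda_k}.$$

*Over the whole run, rules* (a) *and* (c) *are applied at most $\ell:=\log_2(64K\alpha_1/\alpha_*)$ times in total.*

*Proof.* By (2.5), $|c_0-x^*|\le R_0$; compare [4, Remark 3.3]. Suppose that $|c_k-x^*|\le R:=R_k$, and consider a regular cycle at level $k$. Then $c=c_k$ and $r=\gamma R$. Put $\lambda=\alpha\gamma N$, so that the threshold in rules (b) and (c) equals $\lambda R/8$.

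Take $u=x^*$ in (3.2). By (2.5) and convexity, the left side is at least $\lambda|\hat c-x^*|^2$. By (2.1),

$$D_f(x^*,c)-D_f(x^*,\hat z)\le\langle\nabla f(\hat z)-\nabla f(c),x^*-c\rangle.$$

Also, $\frac12|x^*-c|^2-\frac12|x^*-\hat w|^2=(\hat w-c|x^*-c)-\frac12W^2$. Therefore

$$\lambda|\hat c-x^*|^2+\tfrac12W^2\le(W+G)R.\tag{3.7}$$

Since its left side is nonnegative, (3.2) also gives

$$D_f(x^*,\hat z)\le T^2R^2+D_f(x^*,c).\tag{3.8}$$

*Rule* (d). Here $W+G\le\lambda R/4$, so (3.7) gives $|\hat c-x^*|\le R/2$. This proves the first bound by induction on $k$.

*Rule* (c). Here $G\le\lambda R/8<W$. By (3.7), $W\le4R$, so $\lambda<32$ and $N<32K$ before the doubling. Thus $N\le64K$ throughout. Together with Remark 3.3, this also proves the last assertion.

*Rule* (b). Put $t=R\max\{2,8/\lambda\}$. As $\lambda\ge1/K$, we have $2R\le t\le8KR_0$. Apply Lemma 2.2(i) to $\hat z$ and to $c$, and then use (3.8) and Lemma 2.2(ii). This gives

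$$2T^2Gt\le D_f(x^*,\hat z)+D_f(x^*,c)+2\delta(t)\le T^2R^2+4\delta(t).$$

If $T^2R^2\ge4\delta(t)$, then $G\le R^2/t\le\lambda R/8$, and rule (b) does not apply. So whenever it does apply,

$$2NT<\frac{4N\sqrt{\delta(t)}}R\le4\sqrt{\Lambda_k}\max\Big\{2N,\frac8{\alpha\gamma}\Big\}\le B_k.$$

Both $N$ and $T$ are powers of two. Rule (c) leaves $NT$ unchanged unless $T=1$, in which case the new product is at most $64K\le B_k$. Since $\{B_k\}$ is nondecreasing, $NT\le B_k$ at level $k$.

Finally, $NT$ never decreases and rule (b) doubles it. Hence (b) is applied only finitely often at each level, and every level ends with rule (d). ∎

We can now prove the main theorem.

**Theorem 3.6.** *Assume* (A1)–(A4). *Let $f:E\to\mathbb R$ be strongly convex, Gâteaux differentiable, bounded on bounded sets and normalized by* (2.4). *Then the points $x_n$ of Algorithm 3.2 converge strongly to $x^*$, and the following hold.*

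*(i) $\|x_n-x^*\|=O(n^{-2})$. If $f$ is Fréchet differentiable at $x^*$, in particular under the hypotheses of* [10], *then*

$$\|x_n-x^*\|=o(n^{-2}).$$

*(ii) Let $0<\nu<1$ and $M>0$, and suppose that $\delta(t)\le Mt^{1+\nu}$ for all small $t$. Then, with $C_\nu$ depending only on $\nu$,*

$$\limsup_{n\to\infty}n^{2/(1-\nu)}|x_n-x^*|\le C_\nu(K^2M)^{1/(1-\nu)}.$$

*(iii) If $\delta(t)\le\Theta t^2$ for $0<t\le8KR_0$, then for every $n$,*

$$|x_n-x^*|\le2^{\ell+2}R_0\,2^{-n/(512K\sqrt\Theta)}.$$

*(iv) For $0<\varepsilon<1$, a centre with $|c-x^*|\le\varepsilon$ is reached after at most $98K\log_2(1/\varepsilon)+C_0$ evaluations of $h$, where $C_0$ does not depend on $\varepsilon$.*

*Proof.* Let $k=k(n)$ be the level after $n$ projections. By Lemma 3.5, $k\to\infty$ and $|x_n-x^*|\le R_k$.

We count the projections in all cycles at levels $0,\dots,k$.

- The cycles ending with (d) cost at most $\sum_{j\le k}B_j$.
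- The costs of the cycles ending with (b) are distinct powers of two, each at most $B_k/2$. There are at most $\log_2B_k$ such cycles, and their total cost is at most $B_k$.
- The cycles ending with (a) or (c) cost at most $\ell B_k$. They also cost at most $n_*$, the finite total cost of all such cycles in the run.

Consequently,

$$n\le\min\{n_*,\ell B_k\}+512K\Big(\sqrt{\Lambda_k}+\sum_{j=0}^k\sqrt{\Lambda_j}\Big).\tag{3.9}$$

(i) Since $\delta(t)/t$ is nondecreasing, the sequence $\{R_j\Lambda_j\}$ is bounded. By (3.9),

$$n\sqrt{R_k}\le n_*\sqrt{R_k}+1024K\sum_{j=0}^k2^{-(k-j)/2}\sqrt{R_j\Lambda_j}.\tag{3.10}$$

The right side is bounded, so $R_k=O(n^{-2})$.

For fixed small $t_0>0$, splitting the supremum that defines $\Lambda_j$ at $t_0$ gives $\limsup_jR_j\Lambda_j\le\delta(t_0)/t_0$. Under Fréchet differentiability we therefore have $R_j\Lambda_j\to0$. The right side of (3.10) then tends to zero.

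(ii) For all large $j$ we have $\Lambda_j\le MR_j^{\nu-1}$. Hence (3.9) gives

$$n\le O(1)+\frac{1024K\sqrt M}{1-2^{-(1-\nu)/2}}\,R_k^{-(1-\nu)/2}.$$

Solving for $R_k$ proves the claim.

(iii) Here $\Lambda_j\le\Theta$ for all $j$, so (3.9) gives $n\le512K\sqrt\Theta\,(k+\ell+2)$. Substitute this into $R_k=2^{-k}R_0$.

(iv) Level $k$ is reached after at most $k+\ell+\log_2B_k$ cycles, each using at most $65K$ evaluations. Since $\{R_k\Lambda_k\}$ is bounded, $\log_2B_k\le k/2+O(1)$. The number of evaluations is thus at most $98Kk+O(1)$. Take the least $k$ with $R_k\le\varepsilon$. ∎

In a Hilbert space with $\alpha_1\ge1/(44L)$, part (iv) has the order $\kappa\log(1/\varepsilon)$ of the known first-order lower bound for strongly monotone problems [16].

### Optimality of the rates

By a *deterministic projection method* we mean any deterministic rule that chooses $s_1,s_2,\dots\in E^*$ successively, receives $P(s_1),P(s_2),\dots$, and returns a point $x_n\in E$ after $n$ answers. It knows that $0\in C$, and it learns nothing else about $C$ except through these answers. It may know $f$ and $h$ completely and perform any computation with them. In a Hilbert space, Algorithms 1.1 and 3.2 started at $0$ are methods of this kind.

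**Lemma 3.7.** *Let $\kappa\ge1$. Let $\Theta_k\ge4$ and $\tau_k>0$ be finitely or countably many numbers with $\sum_k(\Theta_k\tau_k)^2<\infty$. There exist a Hilbert space $E$, a 1-strongly monotone and $\kappa$-Lipschitz affine map $h:E\to E$, and a differentiable 1-strongly convex function $f$ with the following properties.*

*(i) For $x,y\in E$ and $t=|x-y|$,*

$$|\nabla f(x)-\nabla f(y)|\le t+\Big(\sum_k\Theta_k^2\min\{t,2\tau_k\}^2\Big)^{1/2}.\tag{3.11}$$

*(ii) For every deterministic projection method there is a bounded closed convex set $C\ni0$ such that* (1.1), *with $g(x,y)=(h(x)|y-x)$, has a solution $x^*$ satisfying*

$$|x_n-x^*|\ge\frac{\tau_k}2\Big(1-\frac2{\kappa\sqrt{\Theta_k}}\Big)^n\quad\text{for all }k\text{ and all }n\ge1.\tag{3.12}$$

*Proof.* **The space and the function.** Let $E$ be the Hilbert sum of copies of $\ell_2\times\ell_2$, one for each $k$, with components $x^k=(\xi^k,\zeta^k)$. Put $\psi_\tau(t)=t^2/2$ for $0\le t\le\tau$ and $\psi_\tau(t)=\tau t-\tau^2/2$ for $t\ge\tau$. Define

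$$f(x)=\tfrac12|x|^2+\sum_k(\Theta_k-1)\psi_{\tau_k}(|\zeta^k|).$$

The gradient of $\psi_\tau(|\cdot|)$ is the metric projection onto the ball of radius $\tau$. The gradients of the summands lie in orthogonal blocks and have norms at most $\Theta_k\tau_k$, so their series converges uniformly. Thus $f$ is finite, differentiable and 1-strongly convex, and (3.11) holds.

**The feasible set.** We work in one block and omit $k$. Put $\eta=\Theta^{-1/2}$ and $Q(\xi,\zeta)=|\xi|^2+\Theta|\zeta|^2$. Let $u_1,u_2,\dots$ be an orthonormal sequence in $\ell_2$. The vector $u_1$ is fixed, and the others are chosen later. The vectors

$$v_j=\big(u_j-u_{j+1},\ \eta(u_j+u_{j+1})\big),\qquad j\ge1,$$

are orthogonal for $Q$, and $Q(v_j)=4$. The feasible set of the block is

$$\Big\{\sum_{j\ge1}a_jv_j:\ 4\sum_{j\ge1}a_j^2\le\Theta\tau^2\Big\}.\tag{3.13}$$

Let $C$ be the product of these sets. It is closed and convex, and it is bounded because $|x^k|^2\le\Theta_k\tau_k^2$ on $C$.

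On the set (3.13) we have $|\zeta|\le\tau$, so the block contributes exactly $Q/2$ to $f$. It follows that $P$ acts blockwise. In each block, the coefficient sequence of $P(s)$ is the metric projection of $((s|v_j)/4)_{j\ge1}$ onto the ball of coefficients in (3.13).

**The operator and the solution.** Put $\sigma=\sqrt{\kappa^2-1}$, and in each block define

$$A(\xi,\zeta)=(\xi-\sigma\zeta,\ \zeta+\sigma\xi).$$

Then $(Ax|x)=|x|^2$ and $|Ax|=\kappa|x|$. For $x=\sum_ja_jv_j$ and $a_0=0$, the coordinates of $\xi$ and $\zeta$ along $u_j$ are $a_j-a_{j-1}$ and $\eta(a_j+a_{j-1})$. Hence

$$(Ax|v_j)=(2a_j-a_{j-1}-a_{j+1})+\eta^2(2a_j+a_{j-1}+a_{j+1})-2\sigma\eta(a_{j-1}-a_{j+1}).\tag{3.14}$$

Let $\omega=\eta(\kappa-\sigma)$ and $q=(1-\omega)/(1+\omega)$. Then

$$0<\omega\le\eta/\kappa\le\tfrac12,\qquad\omega^2+2\sigma\eta\omega=\eta^2,\qquad q\ge1-\frac2{\kappa\sqrt\Theta}.$$

Define the block of $x^*$ by $a_j^*=a_1^*q^{j-1}$, where $a_1^*>0$ is fixed by $4\sum_j(a_j^*)^2=\Theta\tau^2$. For $j\ge2$, formula (3.14) gives

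$$(Ax^*|v_j)=a_{j-1}^*(1+q)^2(\eta^2-\omega^2-2\sigma\eta\omega)=0.$$

By (3.14) again, $\beta=(Ax^*|v_1)$ does not depend on $u_2,u_3,\dots$. Moreover, $|\beta|\le2\kappa\sqrt\Theta\,\tau$. The blocks $(\beta u_1,0)$ therefore define a fixed vector $b\in E$.

Put $h(x)=Ax-b$. Then $h(x^*)$ is orthogonal to every $v_j$ in every block. Hence $(h(x^*)|y-x^*)=0$ for all $y\in C$, and $x^*$ solves (1.1).

**The choice of the vectors $u_j$.** Suppose that $u_1,\dots,u_n$ have been chosen in each block and that $n-1$ answers have been given. These answers determine $s_1,\dots,s_n$ and $x_1,\dots,x_{n-1}$. In each block, choose a unit vector $u_{n+1}$ orthogonal to $u_1,\dots,u_n$ and to both components of all these queries and outputs.

All later vectors are chosen by the same rule, so $(s_n|v_j)=0$ for $j\ge n+1$. By the description of $P$ above, $P(s_n)$ is already determined by $u_1,\dots,u_{n+1}$. We give it as the $n$-th answer. Thus all answers agree with the final set $C$.

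In each block, both components of $x_n$ are orthogonal to $u_j$ for $j\ge n+2$. Therefore

$$|x_n-x^*|^2\ge\eta^2\sum_{j\ge n+2}(a_j^*+a_{j-1}^*)^2\ge\eta^2q^{2n}\sum_{j\ge1}(a_j^*)^2=\frac{\tau^2q^{2n}}4.$$

This proves (3.12). ∎

**Theorem 3.8.** *Let $\kappa\ge1$. In each case below there are a Hilbert space, a 1-strongly convex function $f$ with uniformly continuous gradient, and a map $h$ with the following property. For every deterministic projection method there is a bounded closed convex set $C\ni0$ on which $g(x,y)=(h(x)|y-x)$ satisfies* (A1)–(A4), *with $\gamma=1$ and $L=\kappa$, and the stated bound holds.*

*(i) Given any positive sequence $\varepsilon_n\to0$,*

$$\limsup_{n\to\infty}\frac{n^2|x_n-x^*|}{\varepsilon_n}=\infty.$$

*(ii) Given $0<\nu<1$ and $M>0$, we have $\delta(t)\le Mt^{1+\nu}$ for small $t$ and, with $c_\nu>0$ depending only on $\nu$,*

$$|x_n-x^*|\ge c_\nu\Big(\frac{\kappa^2M}{n^2}\Big)^{1/(1-\nu)}\quad\text{for all }n\ge\kappa.$$

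*(iii) Given $\Theta\ge4$, the gradient $\nabla f$ is $\Theta$-Lipschitz and*

$$|x_n-x^*|\ge\tfrac12\Big(1-\frac2{\kappa\sqrt\Theta}\Big)^n\quad\text{for all }n\ge1.$$

*Proof.* We apply Lemma 3.7. By dominated convergence, the right side of (3.11) tends to zero with $t$, so $\nabla f$ is uniformly continuous. By (3.12) and Bernoulli's inequality,

$$|x_n-x^*|\ge\tau_k/4\quad\text{whenever }\kappa\sqrt{\Theta_k}\ge4n.\tag{3.15}$$

(i) Choose increasing integers $n_k\ge\kappa$ with $\varepsilon_{n_k}\le4^{-k}$. Put $\Theta_k=(4n_k/\kappa)^2$ and $\tau_k=2^{-k}/\Theta_k$. Then (3.15) gives

$$\frac{n_k^2|x_{n_k}-x^*|}{\varepsilon_{n_k}}\ge\frac{2^k\kappa^2}{64}.$$

(ii) For $k\ge1$, put $\Theta_k=4^k$ and $\tau_k=(M_0/\Theta_k)^{1/(1-\nu)}$, with $M_0>0$ to be fixed. The numbers $\Theta_k\tau_k=M_0\tau_k^\nu$ are square summable, and

$$\Theta_k\min\{t,2\tau_k\}\le2M_0t^\nu\min\{(t/\tau_k)^{1-\nu},(\tau_k/t)^\nu\}.$$

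Summing two geometric series bounds the last term of (3.11) by $b_\nu M_0t^\nu$, where $b_\nu$ depends only on $\nu$. Take $M_0=M/b_\nu$. Then, for small $t$,

$$\delta(t)\le\frac{t^2}2+\frac{Mt^{1+\nu}}{1+\nu}\le Mt^{1+\nu}.$$

For $n\ge\kappa$, choose $k$ with $4n/\kappa\le2^k<8n/\kappa$. By (3.15),

$$|x_n-x^*|\ge\frac14\Big(\frac{M_0\kappa^2}{64n^2}\Big)^{1/(1-\nu)}.$$

(iii) Use a single block with $\tau=1$. Here $\nabla f$ is the identity plus $\Theta-1$ times a nonexpansive map. ∎

**Remark 3.9.** These examples satisfy the hypotheses of [10, Theorem 3.6]. Under those hypotheses, therefore, no deterministic projection method can replace $o(n^{-2})$ by a prescribed faster rate. In a Hilbert space with $\alpha_1\ge1/(44L)$ we have $K=44\kappa$. Parts (ii) and (iii) of Theorems 3.6 and 3.8 then also match in their asymptotic dependence on $\kappa$, $M$ and $\Theta$.

## 4. Application

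Let $F:C\to E^*$ be strongly pseudomonotone, that is, let (2.3) hold with $F$ in place of $h$. The VIP asks for $x^*\in C$ with $\langle F(x^*),y-x^*\rangle\ge0$ for all $y\in C$.

**Theorem 4.1.** *Let $F$ be Lipschitz and strongly pseudomonotone, and suppose that the VIP has a solution. If $f$ is as in Theorem 3.6, then all conclusions of that theorem hold for Algorithm 3.2 with $h=F$.*

*Proof.* The bifunction $g(x,y)=\langle F(x),y-x\rangle$ satisfies (A1)–(A4) with $h=F$. ∎

The experiments in [10] also use the entropy $f(x)=\sum_ix_i\log x_i$. Its gradient is unbounded near the boundary of the orthant, so Theorem 3.6 does not apply. Entropic mirror descent can converge as slowly as $1/n$ to a boundary solution [1]. When the constants of $F$ are known, Procedure 3.1 gives a rate of $n^{-2}$ up to a logarithm.

**Theorem 4.2.** *Let $C$ be a closed convex subset of the unit simplex in $\mathbb R^m$, containing a known point $u$ with $\underline u=\min_iu_i>0$. Let $F:C\to\mathbb R^m$ be $L$-Lipschitz and $\gamma$-strongly pseudomonotone in the Euclidean norm, with $L\ge\gamma$ known. For $0<\varepsilon<1$, a point within distance $\varepsilon$ of the solution can be found with $O(\kappa\log(2/\varepsilon))$ evaluations of $F$ and*

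$$O\Big(\kappa\,m^{1/4}\sqrt{\varepsilon^{-1}\log\big(2/(\varepsilon\underline u)\big)}\Big)$$

*Kullback–Leibler projections onto $C$. The implied constants are absolute.*

*Proof.* A solution $x^*$ exists because $C$ is compact and convex and $F$ is continuous. Take $H=\mathbb R^m$.

Every projection $P(s)$ has positive coordinates. Indeed, at a point with a zero coordinate, the derivative of $f$ in the direction of $u$ is $-\infty$. Thus (2.2) holds for positive $z$. Pinsker's inequality gives (2.4) for positive points of $C$. These are the only properties of $f$ used in Lemma 3.4, so that lemma holds for every positive centre.

Put $\alpha=1/(22L)$ and $N=\lceil220\kappa\rceil$. Every cycle is then regular, and $\alpha\gamma N\ge10$.

Suppose that $x\in C$ and $|x-x^*|\le R\le2$. Set $c=(1-R/2)x+(R/2)u$. Then $|c-x^*|\le2R$ and $c_i\ge R\underline u/2$. If $x_i^*>c_i$, then

$$x_i^*\log\frac{x_i^*}{c_i}=(x_i^*-c_i)\log\frac{x_i^*}{c_i}+c_i\log\frac{x_i^*}{c_i}\le(x_i^*-c_i)\Big(1+\log\frac1{c_i}\Big).$$

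The other terms of $D_f(x^*,c)=\sum_ix_i^*\log(x_i^*/c_i)$ are nonpositive. Moreover, $\sum_i(x_i^*-c_i)_+=\frac12\|x^*-c\|_1\le\sqrt m\,R$. Hence

$$D_f(x^*,c)\le\Gamma(R):=\sqrt m\,R\Big(1+\log\frac2{R\underline u}\Big).$$

Run one cycle from $c$ with $T=\lceil\sqrt{\Gamma(R)}/R\rceil$. By (3.2) and (2.5),

$$10|\hat c-x^*|^2\le2R^2+R^2/2,$$

so $|\hat c-x^*|\le R/2$.

Start with $x=u$ and $R=2$, and repeat until $R\le\varepsilon$. This takes $\lceil\log_2(2/\varepsilon)\rceil$ cycles. Summing their costs $NT$ over the dyadic values of $R$ gives the stated bound. ∎

## 5. Example

We compare the two algorithms on a problem for which Algorithm 1.1 can be analysed by hand.

**Example 5.1.** Let $E=C=\mathbb R$, $g(x,y)=x(y-x)$ and $h(x)=x$. For $0<\nu<1$, let

$$f(x)=\frac{x^2}2+\frac{|x|^{1+\nu}}{1+\nu}.$$

The solution is $x^*=0$. By Theorem 3.6(ii), Algorithm 3.2 has error $O(n^{-2/(1-\nu)})$.

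Now run Algorithm 1.1 with $\alpha_1=\alpha\le\mu$, so that $\alpha_n=\alpha<1$ for all $n$. Write $\varphi=f'$. Choose $0<y_1<y_0\le1$, define $x_1$ by $\varphi(x_1)=\varphi(y_1)+\alpha y_0$, and take $x_0>x_1$. We claim that for all $n\ge1$,

$$x_n<x_{n-1},\qquad0<y_n<y_{n-1},\qquad\varphi(y_n)=\varphi(x_n)-\alpha y_{n-1}.$$

If these relations hold at $n$, then $\varphi(w_n)>\varphi(x_n)$, and so $C_n=(-\infty,y_n]$. Also $\varphi(w_n)-\alpha y_n>\varphi(y_n)$. Hence

$$x_{n+1}=y_n<x_n,\qquad\varphi(y_{n+1})=\varphi(y_n)-\alpha y_n\ge(1-\alpha)\varphi(y_n)>0,$$

which completes the induction.

Put $b_n=\varphi(y_n)=y_n+y_n^\nu$ and $p=1/\nu-1$. Then $b_n-b_{n+1}=\alpha y_n\le\alpha b_n^{p+1}$. By the mean value theorem,

$$b_{n+1}^{-p}-b_n^{-p}\le p\,b_{n+1}^{-p-1}(b_n-b_{n+1})\le p\alpha(1-\alpha)^{-p-1}.$$

Thus $b_n^{-p}=O(n)$. Since $b_n\le2y_n^\nu$, there is $c>0$ such that

$$x_{n+1}=y_n\ge c\,n^{-1/(1-\nu)}\quad\text{for all }n\ge1.$$

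As $\nu$ may be arbitrarily small, Algorithm 1.1 admits no bound $O(n^{-a})$ with a fixed $a>1$ under the hypotheses of [10].

## 6. Conclusion

For strongly pseudomonotone equilibrium problems with Lipschitz subgradients, the hypotheses of [10] allow an error of $o(n^{-2})$ after $n$ Bregman projections. They also allow linear convergence in the number of subgradient evaluations. One self-adaptive method achieves both, with the help of an auxiliary inner product, and it adapts to the smoothness of $f$. Its rates in $n$ are optimal among deterministic methods that access the feasible set only through the given Bregman projection. We have not optimized the numerical constants, and the lower bounds do not cover randomized methods.
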